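\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{A Counterexample and a Short Corrected Convergence Proof for Straggler Mitigation in Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
HieAvg is an aggregation method for blockchain-based hierarchical federated learning (BHFL) that replaces each missing model by a damped extrapolation of earlier ones. The main theorem of Wang, Hu, Xu, and Xiong bounds the average squared gradient norm of its global models. We show that this theorem is false as stated, so it has no proof at full strength. In a one-dimensional example with identical convex losses and exact gradients, all of its hypotheses hold, yet the bound is exceeded by an arbitrarily large factor. The cause is that damping pulls the global model toward the origin. We then prove a corrected bound for the same algorithm, allowing non-convex losses, non-IID data, and arbitrary stragglers in both layers. The proof consists of an estimate of the aggregation error, one completed square, and one telescoping sum. The new damping term is asymptotically exact on a quadratic loss.
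\end{abstract}}
\maketitle

\section{Introduction}
In hierarchical federated learning (HFL), edge servers average the models of nearby devices several times before a global average is taken \cite{liu}. Either a device or an edge server may miss its deadline and become a straggler. For a blockchain-based version of this architecture, Wang \textit{et al.} \cite{source} propose HieAvg, which extrapolates a straggler's past submissions and multiplies the result by a decay factor. Their main result \cite[Theorem 2]{source} bounds the average squared gradient norm over $T$ global rounds by a term of order $T^{-1/2}$ plus a straggler term.

Our aim was to give a simpler proof of that result. This is impossible, because the result is false. With the decay factor, the aggregation coefficients sum to less than one. Each straggler therefore causes an error proportional to the size of its model, even when the extrapolation is perfect, and the stated bound has no term for this error.

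We prove the following instead.
\begin{itemize}
\item We refute \cite[Theorem 2]{source} for every number $N\ge2$ of edge servers, every number of edge aggregation rounds, and all decay factors.
\item We give a short proof of a corrected bound. Its right-hand side differs from the original one, and it uses an additional assumption that we state explicitly. No lemma of \cite{source} is used.
\item We show that the damping term of this bound cannot be reduced in general, and that its learning-rate range $\eta<2/L$ cannot be enlarged. A weaker bound covers all learning rates.
\end{itemize}

Sections \ref{system} and \ref{method} describe the model and the algorithm. Section \ref{convg} states the results, Section \ref{related} discusses earlier work, and Section \ref{conc} concludes. All proofs are in the appendices.

\section{Blockchain-based Hierarchical Federated Learning}\label{system}
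There are $N$ edge servers, and server $i$ has $J_i$ devices. Put $P=\sum_iJ_i$ and $p_i=J_i/P$. Device $(i,j)$ has loss $F_{i,j}$, and
\[
F_i=\frac1{J_i}\sum_jF_{i,j},\qquad F=\frac1N\sum_iF_i .
\]
Let $w^*$ minimize $F$. The blockchain selects the edge leader that computes the global average. It does not change the iterates, so it plays no further role.

Each of the $T$ global rounds contains $K$ edge rounds. We give edge round $k$ of global round $t$ the single index $n=(t-1)K+k$. At its start, server $i$ broadcasts a model $x_i^{n-1}$, where $x_i^0=w^0$ is a fixed initial model. As in \cite[Eq. (1)]{source}, the new device models are
\begin{equation}\label{local}
v_{i,j}^n=x_i^{n-1}-\eta_ng_{i,j}^n,
\end{equation}
where $g_{i,j}^n$ is a stochastic gradient of $F_{i,j}$ at $x_i^{n-1}$. A straggler's model means the model it would have submitted.

The schedule in \cite{source} is $\eta_n=1/(\eta_0+d(tK+k))$, with parameters $\eta_0$ and $d$. Our upper bounds allow any positive deterministic schedule. We write $\eta_-$ and $\eta_+$ for the minimum and maximum of $\eta_1,\dots,\eta_{TK}$.

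\section{Hierarchical Averaging Aggregation Method}\label{method}
\subsection{Estimation of Delayed Weights}
Everyone submits on time during the first $T_c\ge2$ global rounds, called the cold boot. Consider a participant in either layer, with models $y^0=w^0,y^1,y^2,\dots$, indexed by its own submission rounds. If $y^n$ arrives on time, the aggregator uses $\widetilde y^n=y^n$. If the last submission was in round $\tau=n-m$ with $m\ge1$, it uses
\begin{equation}\label{estimate}
\widetilde y^n=\gamma_0\lambda^m\widehat y^n,\qquad
\widehat y^n=y^\tau+m\,\frac{y^\tau-y^0}{\tau},
\end{equation}
where $\gamma_0,\lambda\in(0,1)$. The fraction is the mean of the historical differences.

For $m=1$, this is the rule in \cite[Section 3.2.2]{source}. For longer absences, we repeat its extrapolation step before damping. Our counterexamples have no absence longer than one round.

\subsection{Edge and Global Aggregation}
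The edge aggregates $z_i^n$, edge models $w_i^t$, and global models $w^t$ are
\begin{equation}\label{aggregate}
z_i^n=\frac1{J_i}\sum_j\widetilde v_{i,j}^n,\quad
w_i^t=z_i^{tK},\quad
w^t=\sum_ip_i\widetilde w_i^t .
\end{equation}
The next broadcast is $x_i^n=w^t$ if $n=tK$, and $x_i^n=z_i^n$ otherwise. Our $w^t$ is denoted $\overline w^t$ in \cite{source}.

\section{Convergence Analysis of HieAvg-based BHFL}\label{convg}
The quantity to be bounded is
\[
\G_T=\frac1T\sum_{t=1}^T\E\|\nabla F(w^t)\|^2 .
\]
Here $\E$ is expectation over the data samples. A subscript, as in $\E_i$ or $\E_t$, denotes the uniform average over that index. We write $\Var_i(a_i)=\E\,\E_i\|a_i-\E_i[a_i]\|^2$, and likewise for other indices.

\subsection{Assumptions}
The first two assumptions restate those of \cite{source}.

\begin{assum}[Smoothness]
The gradients of $F$ and of every $F_i$ are $L$-Lipschitz. In particular,
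\begin{equation}\label{smooth}
F(x+s)\le F(x)+\langle\nabla F(x),s\rangle+\tfrac L2\|s\|^2 .
\end{equation}
\end{assum}
The squared Lipschitz inequality is printed in \cite{source} with $L$ in place of $L^2$. Our examples have $L=1$ and satisfy both versions.

\begin{assum}[Bounded Variance]\leavevmode
\begin{enumerate}
\item $\Var_n(v_{i,j}^n-v_{i,j}^{n-1})\le\delta_{i,j}^2$ and $\Var_t(w_i^t-w_i^{t-1})\le\delta_i^2$. The time averages of these differences are denoted $\Delta_{i,j}$ and $\Delta_i$.
\item In each edge aggregation, the gradients at the device models have variance at most $\delta'^2$. In each global aggregation, the gradients at the edge models have variance at most $\delta''^2$. In both cases their mean equals the gradient at the aggregate.
\item $\Var_i(z_i^n)\le\overline\delta^2$ for all $n$, and $\Var_t(w^t)\le\overline\delta'^2$.
\end{enumerate}
\end{assum}

Our counterexamples satisfy all of these conditions. Our upper bounds need neither Assumption 2.2 nor the bound involving $\overline\delta'$. They do use the next assumption, which is not stated in \cite{source}.

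\begin{assum}[Sampling and Weights]
The pattern of stragglers is arbitrary but fixed in advance. Given the samples of earlier rounds, the $g_{i,j}^n$ are independent and unbiased, with variance at most $\sigma^2$. If the $J_i$ are unequal, then also $\Var_i(\nabla F_i(x_i^n))\le\delta''^2$ for $0\le n<TK$.
\end{assum}

\subsection{Failure of the Original Bound}
Let $S^t$ be the number of straggling edge servers in round $t$, and let $J_s^t$ be the number of devices of such a server. Put
\begin{gather*}
\rho=\E_t[J_s^t]/P,\qquad \overline\eta=\E_t[\eta_{(t-1)K+k}],\\
B=\rho+\gamma_0\frac{\E_t[S^t]}N(\Delta_i+\delta_i^2)-\overline\delta',\\
D=(2\sqrt K\rho+L)\overline\eta-1 .
\end{gather*}

\begin{claim}[Theorem 2 of \cite{source}]
Under Assumptions 1 and 2, if $\eta_-\ge1/(L+2K\rho)$ and $B\ge0$, then $\G_T\le\Omega$, where
\[
\Omega=\frac{2[F(w^0)-F(w^*)+\sqrt K\,\overline\eta\rho\delta''^2]}{D\sqrt T}+\frac{(2+L)B}{D}.
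\]
\end{claim}

Since $B$ adds the vector $\Delta_i$ to scalars, we work in dimension one, where it is unambiguous. The hypotheses also permit $D<0$, and they permit lowering $B$ by overstating $\overline\delta'$. Our counterexample uses neither defect.

\begin{theorem}\label{counter}
Fix $N\ge2$, $J\ge1$, $K\ge1$, $T_c\ge2$, $\gamma_0,\lambda\in(0,1)$, and $G>0$. There is a nonnegative convex $f:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative and the following property.

Give each server $J$ devices with loss $f$, and use exact gradients, $w^0=0$, and $\eta_n=1$. After the cold boot, let the edge servers straggle in rotation, one per round. Use the smallest valid constants in Assumption 2. Then, for all large $T$, the hypotheses of the Claim hold and $D>0$, but
\[
\G_T=G^2,\qquad \lim_{T\to\infty}\Omega=\frac3{2\sqrt K}.
\]
Thus the Claim fails for $G=2$ and all large $T$. For each such $T$, it also fails with $\eta_0=1$ and every sufficiently small decay rate $d>0$.
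\end{theorem}

In this example, the loss pushes the model in one direction at a constant speed, while damping pulls it back toward zero. The two effects balance at a point that is not stationary. The variances in $\Omega$ tend to zero, but the gradient does not. Consequently, the constraint $\Omega\le\overline\Omega$ in the latency optimization of \cite{source} does not certify a small gradient.

\subsection{Corrected Convergence of HieAvg}
We treat both layers at once by following the averages
\[
x^n=\sum_ip_ix_i^n,\quad v^n=\frac1P\sum_{i,j}v_{i,j}^n,\quad g^n=\frac1P\sum_{i,j}g_{i,j}^n .
\]
Define the aggregation error and the gradient bias by
\[
e^n=x^n-v^n,\quad b^n=\sum_ip_i\nabla F_i(x_i^{n-1})-\nabla F(x^{n-1}).
\]
Then \eqref{local} and \eqref{aggregate} give
\begin{equation}\label{recursion}
x^n=x^{n-1}-\eta_ng^n+e^n,\qquad x^{tK}=w^t .
\end{equation}
We measure sequences in the norm
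\[
\|X\|_T=\Big(\frac1T\sum_{n=1}^{TK}\E\|X^n\|^2\Big)^{1/2}.
\]

Suppose that at most $\alpha_{lc}P$ devices straggle in any edge round, and that the straggling servers in any global round have total weight $\sum_sp_s\le\alpha_{gb}$. Let $m_*\ge1$ bound the length of an absence, and let $R^2$ bound $\E\|y^n\|^2$ for every missed model. Like the constants in Assumption 2, $R$ depends on the run. Set
\begin{align*}
\kappa&=3\gamma_0\sum_{m=1}^{m_*}m\lambda^m\le\frac{3\gamma_0\lambda}{(1-\lambda)^2},\\
\phi(\alpha,\delta)&=\kappa\sqrt\alpha\,\delta+\alpha(1-\gamma_0\lambda^{m_*})R,\\
\chi&=\Big(N\sum_i(p_i-1/N)^2\Big)^{1/2} .
\end{align*}
The second term of $\phi$ is the damping term that the Claim omits. Note that $\chi=0$ when the $J_i$ are equal.

\begin{lemma}\label{errors}
Under Assumptions 1, 2.1, 3, and the first bound in Assumption 2.3, we have $\|e\|_T\le\varepsilon$ and $\|b\|_T\le\beta$, where
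\begin{align*}
\varepsilon&=\sqrt K\,\phi(\alpha_{lc},\max_{i,j}\delta_{i,j})+\phi(\alpha_{gb},\max_i\delta_i),\\
\beta&=\sqrt K\,[\chi\delta''+(1+\chi)L\overline\delta].
\end{align*}
\end{lemma}

\begin{lemma}\label{descent}
Under Assumption 1, let $0<c\le1$ and $0<L\eta\le2/(1+c)$. If $x'=x-\eta\nabla F(x)+r$, then
\[
c\eta\|\nabla F(x)\|^2\le2[F(x)-F(x')]+\frac{\|r\|^2}{c\eta}.
\]
\end{lemma}

Summing Lemma \ref{descent} along \eqref{recursion} gives the corrected bound.

\begin{theorem}\label{main}
Assume the hypotheses of Lemma \ref{errors}.

(i) If $\eta_+<2/L$ and $c=\min\{1,2/(L\eta_+)-1\}$, then
\begin{equation}\label{bound}
\begin{split}
\G_T\le{}&\frac{2[F(w^0)-F(w^*)]}{c\eta_-T}\\
&+\Big(\frac{\varepsilon+\eta_+\beta}{c\eta_-}\Big)^2+\frac{KL\eta_+^2\sigma^2}{c\eta_-P}.
\end{split}
\end{equation}

(ii) Put $V^2=\max_{i,j}(\E\|\Delta_{i,j}\|^2+\delta_{i,j}^2)$. For arbitrary positive learning rates,
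\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2\le\Big(\frac{\varepsilon+\sqrt K\,V}{\eta_-}+\beta\Big)^2 .
\]
\end{theorem}

Both parts allow permanent stragglers, and $\phi$ stays bounded as $m_*$ grows. Part (ii) is weaker, since it bounds gradients by the observed motion of the device models. We include it to cover every learning rate permitted by the Claim. Taking $c=1$ in part (i) gives a direct replacement for the Claim.

\begin{corollary}
Assume the hypotheses of Lemma \ref{errors}, with equal $J_i$. Put $\Lambda=L+2K\rho$. If $1/\Lambda\le\eta_n\le1/L$ for all $n$, then
\[
\G_T\le\frac{2\Lambda[F(w^0)-F(w^*)]}T+\Lambda^2(\varepsilon+\sqrt K\,\overline\delta)^2+\frac{\Lambda K\sigma^2}{LP}.
\]
\end{corollary}

The initial gap now enters at rate $1/T$. With the other constants fixed, fewer stragglers give a smaller bound, as \cite[Corollary 2]{source} suggests. However, the guarantee is only approximate stationarity. The next result shows that this limitation is real.

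\begin{proposition}\label{sharp}
(i) For every $N\ge2$, $K\ge1$, $\gamma_0$, $\lambda$, and $R>0$, there is a quadratic instance in which the right-hand side of \eqref{bound} equals $Q=[(1-\gamma_0\lambda)R/N]^2$, while $\G_T=(1-T_c/T)Q$ for $T>T_c$.

(ii) There is a quadratic instance with $\eta_n=2/L$ and $\varepsilon=\beta=\sigma=0$ in which $\G_T=4$ for all $T$. It has no stragglers, and it also violates the Claim for $T\ge4$.
\end{proposition}

\section{Related Work}\label{related}
HieAvg and Assumptions 1 and 2 are due to Wang \textit{et al.} \cite{source}. The text available to us did not include their appendix. We therefore address their statement and do not locate an error in their proof. We know of no earlier correction.

Liu \textit{et al.} \cite{liu} and J. Wang \textit{et al.} \cite{hsgd} analyze hierarchical averaging, and Jiang and Zhu \cite{jiang} allow partial participation. Gu \textit{et al.} \cite{gu} replace missing updates by stored ones. Zheng \textit{et al.} \cite{zheng} study stale gradients with diminishing step sizes. These works concern aggregation rules other than \eqref{estimate}. Li \textit{et al.} \cite{shrink} observe that aggregation weights summing to less than one shrink the global model, much as weight decay does. This is the effect behind Theorem \ref{counter}.

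The closest work to our upper bound is the analysis of biased SGD by Ajalloeian and Stich \cite{biased}. The case $c=1$ of Lemma \ref{descent} is the noiseless form of their Lemma 2, and we follow their telescoping argument. They also use a loss with linear pieces to show the effect of a persistent bias. Following a virtual average is standard for local SGD \cite{stich}. A chi-square measure of mismatched aggregation weights appears in \cite{nova}, and the oscillation of gradient descent at step size $2/L$ is classical. Our contributions are the refutation, the bound on the HieAvg error in Lemma \ref{errors}, and the resulting guarantee with its matching example.

\section{Conclusion}\label{conc}
The stated convergence bound for HieAvg is false because it omits the shrinkage caused by the decay factor. Once this term is included, both layers reduce to one perturbed gradient recursion with a short analysis. HieAvg is then guaranteed to reach approximate stationarity, and the remaining error can be positive even when all devices have the same quadratic loss.

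\appendices
\section{Proof of Theorem \ref{counter}}
\textit{The run.} First run the algorithm with every gradient equal to $-G$, and put $\gamma=\gamma_0\lambda$. All edge models in round $t$ equal $u_t=w^{t-1}+KG$. Set $u_0=0$. Then $u_t=tKG$ for $t\le T_c+1$.

For $t>T_c$, the straggler submitted in round $t-1$, so its extrapolation is $tu_{t-1}/(t-1)$. Hence
\[
u_{t+1}=KG+\Big(1-\frac1N\Big)u_t+\frac{\gamma t}{N(t-1)}u_{t-1}.
\]
The two coefficients are positive, and their sum tends to $\theta=1-(1-\gamma)/N<1$. Fix $\theta'\in(\theta,1)$. For large $t$,
\[
0\le u_{t+1}\le KG+\theta'\max\{u_t,u_{t-1}\},
\]
so $(u_t)$ is bounded. The recursion now gives
\begin{align*}
\limsup u_t&\le KG+\theta\limsup u_t,\\
\liminf u_t&\ge KG+\theta\liminf u_t .
\end{align*}
Therefore $u_t\to KG/(1-\theta)$, and $w^t$ converges as well.

\textit{The loss.} Let $A=2\sup_tu_t$ and
\[
f(w)=G(A-w)+\tfrac12\max\{w-A,0\}^2+\tfrac12G^2 .
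\]
This function is convex, has a $1$-Lipschitz derivative, and attains its minimum $0$ at $A+G$. It does not depend on $T$. Every model in the run, including every damped or undamped extrapolation, is at most $\frac32\sup_tu_t<A$. Since $f'=-G$ below $A$, this run is exactly the run of HieAvg on $f$. Thus $\G_T=G^2$.

\textit{The hypotheses.} All gradients in the run are equal, so Assumption 2.2 holds with $\delta'=\delta''=0$, including its identities. All edge aggregates agree, so $\overline\delta=0$. The $\delta_{i,j}$ are bounded because the run is bounded. Since $u_t$ and $w^t$ converge, as $T\to\infty$ we have
\[
\Delta_i=\frac{u_T}T\to0,\quad
\delta_i^2\le\E_t(u_t-u_{t-1})^2\to0,\quad
\overline\delta'\to0 .
\]
Also $\rho\to1/N$, whether or not its average includes the cold boot. Hence $B\to1/N>0$ and $D=2\sqrt K\rho\to2\sqrt K/N>0$. The learning-rate condition holds because $1>1/(1+2K\rho)$.

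The first term of $\Omega$ is $2f(0)/(D\sqrt T)\to0$. The second is $3B/D\to3/(2\sqrt K)$.

\textit{Positive decay.} Fix $T$ with $B>0$, $D>0$, and $\G_T>\Omega$, and take $\eta_0=1$. The finite run and its smallest valid constants depend continuously on $d$ at $d=0$. For small $d>0$, all models stay below $A$, so Assumption 2.2 still holds. The three strict inequalities and the learning-rate condition persist too. For the same reason, constants equal to zero may be replaced by small positive ones. \qed

\section{Proofs of Lemmas \ref{errors} and \ref{descent}}
We use Hardy's inequality \cite[Section 9.8]{hardy}: if $a_u\ge0$ and $H_\tau=\tau^{-1}\sum_{u=1}^\tau a_u$, then $\sum_\tau H_\tau^2\le4\sum_ua_u^2$.

\begin{proof}[Proof of Lemma \ref{errors}]
Take one participant with mean difference $\Delta$, and put $h_u=y^u-y^{u-1}-\Delta$ and $a_u=\|h_u\|$. Define $H$ as above, and extend $a$ and $H$ by zero to nonpositive indices. In \eqref{estimate},
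\[
\widehat y^n-y^n=\frac m\tau\sum_{u=1}^\tau h_u-\sum_{u=\tau+1}^nh_u .
\]
Whatever the current absence length $m$, the quantity $\gamma_0\lambda^m\|\widehat y^n-y^n\|$ is therefore at most
\[
q^n=\gamma_0\sum_{\mu=1}^{m_*}\lambda^\mu\Big(\mu H_{n-\mu}+\sum_{l=0}^{\mu-1}a_{n-l}\Big).
\]
Hardy's inequality and the triangle inequality give $\|q\|_{\ell^2}\le\kappa\|a\|_{\ell^2}$, with both norms taken over the participant's rounds. In every missed round,
\[
\|\widetilde y^n-y^n\|\le q^n+(1-\gamma_0\lambda^{m_*})\|y^n\| .
\]

Now take a layer whose participants $l$ have weights $\pi_l$ summing to one and difference variances at most $\delta^2$. Suppose its stragglers $s$ have total weight at most $\alpha$ in each round. By Cauchy--Schwarz,
\begin{align*}
\Big\|\sum_s\pi_s(\widetilde y_s^n-y_s^n)\Big\|
\le{}&\sqrt\alpha\Big(\sum_l\pi_l(q_l^n)^2\Big)^{1/2}\\
&+(1-\gamma_0\lambda^{m_*})\sum_s\pi_s\|y_s^n\| .
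\end{align*}
The root mean square of the right-hand side, over rounds and samples, is at most $\phi(\alpha,\delta)$. By \eqref{aggregate},
\[
e^n=\frac1P\sum_{i,j}(\widetilde v_{i,j}^n-v_{i,j}^n)+\mathbf 1_{\{n=tK\}}\sum_ip_i(\widetilde w_i^t-w_i^t).
\]
The first sum occurs in $TK$ rounds and the second in $T$ rounds. Thus $\|e\|_T\le\varepsilon$.

For the bias, drop the index $n-1$ and put $\overline x=\E_i[x_i]$. Then
\begin{align*}
b^n={}&\sum_i(p_i-1/N)\nabla F_i(x_i)\\
&+\E_i[\nabla F_i(x_i)-\nabla F_i(\overline x)]+[\nabla F(\overline x)-\nabla F(x)].
\end{align*}
For any random vectors $\zeta_i$, centering and Cauchy--Schwarz give $\E\|\sum_i(p_i-1/N)\zeta_i\|^2\le\chi^2\Var_i(\zeta_i)$. Also $\Var_i(x_i)\le\overline\delta^2$, since the $x_i$ are either the edge aggregates or all equal. The three terms therefore have $L^2$ norms at most $\chi\delta''$, $L\overline\delta$, and $L\chi\overline\delta$. Hence $\|b\|_T\le\beta$.
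\end{proof}

\begin{proof}[Proof of Lemma \ref{descent}]
Put $a=\eta\nabla F(x)$. By \eqref{smooth},
\begin{align*}
&2\eta[F(x')-F(x)]\le2\langle a,r-a\rangle+\frac2{1+c}\|r-a\|^2\\
&\qquad=\frac{\|r\|^2}c-c\|a\|^2-\frac{1-c}{c(1+c)}\|r+ca\|^2 .
\end{align*}
Discard the last term and divide by $\eta$.
\end{proof}

\section{Proof of Theorem \ref{main}}
Let $\mathcal F_n$ be generated by the samples drawn before round $n$. By Assumption 3,
\begin{equation}\label{mean}
\E[g^n\mid\mathcal F_n]=\nabla F(x^{n-1})+b^n .
\end{equation}
All iterates are square integrable by induction, so the expectations below are finite.

(i) Put $\mu^n=\E[x^n\mid\mathcal F_n]$ and $r^n=\E[e^n\mid\mathcal F_n]-\eta_nb^n$. By \eqref{recursion} and \eqref{mean},
\[
\mu^n=x^{n-1}-\eta_n\nabla F(x^{n-1})+r^n .
\]
Jensen's inequality and Lemma \ref{errors} give $\|r\|_T\le\varepsilon+\eta_+\beta$.

Every substitute used in round $n$ is $\mathcal F_n$-measurable. Thus $x^n-\mu^n$ is $-\eta_n/P$ times the sum of the centered gradients of those devices whose new models enter $x^n$. Its conditional variance is at most $\eta_n^2\sigma^2/P$. Applying \eqref{smooth} at $\mu^n$ gives
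\[
\E F(x^n)\le\E F(\mu^n)+\frac{L\eta_n^2\sigma^2}{2P}.
\]
Since $L\eta_n\le2/(1+c)$, Lemma \ref{descent} yields
\begin{align*}
c\eta_-\E\|\nabla F(x^{n-1})\|^2\le{}&2\E[F(x^{n-1})-F(x^n)]\\
&+\frac{\E\|r^n\|^2}{c\eta_-}+\frac{L\eta_+^2\sigma^2}P .
\end{align*}
At the last iterate, the same lemma with $r=0$ gives
\[
c\eta_-\E\|\nabla F(x^{TK})\|^2\le2\E[F(x^{TK})-F(w^*)].
\]
Add this to the preceding inequalities for $n=1,\dots,TK$. The function values telescope to $2[F(w^0)-F(w^*)]$. On the left, keep only the terms at $x^{tK}=w^t$ for $1\le t\le T$. Dividing by $c\eta_-T$ gives \eqref{bound}.

(ii) With $e^0=0$, equation \eqref{local} gives
\[
\eta_ng^n=x^{n-1}-v^n=e^{n-1}-(v^n-v^{n-1}).
\]
By convexity and Assumption 2.1, the sequence $(v^n-v^{n-1})$ has $\|\cdot\|_T$ norm at most $\sqrt K\,V$. Hence $\|g\|_T\le(\varepsilon+\sqrt K\,V)/\eta_-$. By \eqref{mean} and Jensen's inequality, the sequence $(\nabla F(x^{n-1}))$ has norm at most $\|g\|_T+\beta$. Square this bound and keep the terms with $n-1=0,K,\dots,(T-1)K$. \qed

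\section{Proof of Proposition \ref{sharp}}
Both examples use equal $J_i$, exact gradients, and $L=1$.

(i) Give every device the loss $\frac12(w-R)^2$. Take $w^0=R$, $\eta_n=1$, and the stragglers of Theorem \ref{counter}. Each local step lands at $R$, so all device and edge models equal $R$. The initial gap, $\sigma$, $\beta$, $\delta_i$, and $\delta_{i,j}$ are zero. Moreover, $c=m_*=1$, $\alpha_{lc}=0$, and $\alpha_{gb}=1/N$. The right-hand side of \eqref{bound} is thus $\varepsilon^2=Q$. The global model equals $R$ for $t\le T_c$ and $R-(1-\gamma_0\lambda)R/N$ afterward. This gives $\G_T=(1-T_c/T)Q$.

(ii) Give every device the loss $w^2/2$. Take $K=2$, $w^0=2$, $\eta_n=2$, and no stragglers. Each local step reverses the sign of the model. Hence $w^t=w_i^t=2$ for all $t$, so $\G_T=4$, while $\varepsilon=\beta=\sigma=0$.

Assumption 2 holds with $\delta_{i,j}=4$ and $\Delta_i=\delta_i=\delta'=\delta''=\overline\delta=\overline\delta'=0$. Whatever value $\rho\ge0$ is assigned in the absence of stragglers, the learning-rate condition holds, $B=\rho\ge0$, and $D=1+4\sqrt2\rho$. For $T\ge4$,
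\[
\Omega=\frac4{D\sqrt T}+\frac{3\rho}D<2+1<\G_T .
\]
This completes the proof. \qed

\end{document}
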